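# Functional local linear relative regression under covariate-dependent left truncation: convergence rates and a sharp smoothness threshold

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We estimate the relative error regression of a positive response on a functional covariate from i.i.d. left-truncated data. The truncation variable is only assumed independent of the response given the curve. The probability of observing a response may approach zero, with a polynomial tail of index $\gamma>1$. The ratios of the conditional truncation distribution functions are bounded and $\alpha$-Hölder, $\alpha\ge0$, for a semi-metric with small ball probabilities of order $r^\nu$. We obtain pointwise and uniform almost complete rates for a local linear estimator with nearest neighbour weights. Under independent truncation they reduce to the known rates. When the regression has smoothness $s$ for the same semi-metric, the rate in probability is $n^{-\varpi}$, where

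$$\varpi=\min\Big\{\frac{s}{2s+\nu},\ \frac{s(\gamma+\alpha/\nu)}{s+\gamma(2s+\nu)}\Big\}.$$

On a Cantor-type set of curves with unknown design density, no estimator has a better exponent. In the worst case, the classical exponent is therefore attainable exactly when $\alpha\ge s\nu/(2s+\nu)$.

**Keywords:** Left truncation; Functional regression; Relative error; Local linear estimation; Weak overlap; Minimax rate.

**Mathematics Subject Classification:** 62G08, 62G20, 62N01, 62C20.

## 1 Introduction

Let $X$ take values in a semi-metric space $(\mathcal F,d)$ and let $Y>0$. The predictor with the smallest mean squared relative error is

$$R(x)=\frac{g_1(x)}{g_2(x)},\qquad g_j(x)=\mathbf E[Y^{-j}\mid X=x]. \tag{1.1}$$

We estimate $R$ when an individual is recorded only if $Y\ge T$, where $T$ is a truncation variable.

For complete functional data, see Demongeot et al. (2016), and Chahad et al. (2017), who use the local linear method of Barrientos-Marin et al. (2010). Altendji et al. (2018) treat left truncation, and Boucetta et al. (2023) add censoring. Our starting point is Altendji [1], whose main theorem gives, for a local linear estimator, the rate

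$$O(h^s)+O_{a.co}\Big(\sqrt{\frac{\log n}{n\phi_x(h)}}\Big). \tag{1.2}$$

Here $\phi_x$ is the small ball probability and $s$ is the smaller Hölder exponent of $g_1$ and $g_2$. That estimator is weighted by the inverse of the Lynden-Bell estimate of the distribution function $G$ of $T$. Such weights presuppose that $T$ is independent of $(X,Y)$. Their boundedness requires a support gap, $G(Y)\ge c>0$.

We relax both requirements together. Under the conditions summarized in the abstract and listed in Section 3.1, Theorem 3.1 gives the rate

$$O(h^s)+O\Big(\theta^\gamma\Big(\frac{\log n}{n}\Big)^{\alpha/\nu}\Big)+O_{a.co}\Big(\sqrt{\frac{\log n}{n\theta\phi_x(h)}}\Big), \tag{1.3}$$

where $\theta\in[n^{-1/3},1]$ is a tuning parameter. This contains (1.2). Only $R$ has to be smooth, and the conditional law of $Y$ may otherwise vary irregularly. The roughness of the truncation law enters only at the distance between nearest neighbours, so that law can be rougher than $R$ at no cost. Theorem 5.1 shows that the resulting exponent is optimal over fractal designs. We do not treat $\gamma\le1$, where the condition $\int dF/G<\infty$ of Woodroofe (1985) can fail.

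Covariate-dependent truncation has been handled by conditional product-limit estimators, under smoothness of the conditional laws (Iglesias-Pérez and González-Manteiga, 1999). Wang et al. (2024) give doubly robust estimators of marginal parameters under a positivity condition. Our threshold for $\alpha$ coincides with the one found by Kennedy et al. (2024) for treatment effects, when one of their nuisance functions has smoothness zero. Below the threshold our exponent is different, and it stays positive at $\alpha=0$.

Several tools are borrowed:

- Keeping only the individuals least affected by selection is the idea behind Andrews and Schafgans (1998). Polynomial tail conditions on inverse weights appear in Ma and Wang (2020).
- Undersmoothed corrections on separate subsamples follow Newey and Robins (2018). The median of block estimates goes back to Nemirovsky and Yudin (1983).
- The lower bound combines the correlated perturbations of Robins et al. (2009) with moment matching, as in Lepski et al. (1999) and Shen et al. (2020). We apply the matching to the design density and repeat it over nested scales.

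Section 2 defines the estimator. Sections 3 and 4 give its pointwise and uniform rates, and Section 5 the lower bound. The proofs are in the appendix.

## 2 The model and its estimator

**Notations.** Let $\mathbf P$ be the law of $(X,Y,T)$ before truncation, and $\tau=\mathbf P(T\le Y)$. We observe $n$ independent triples with law $\mathbb P=\mathbf P(\cdot\mid T\le Y)$. Put

$$G_z(y)=\mathbf P(T\le y\mid X=z),\qquad G^*(y)=\mathbb P(T\le y),\qquad \phi_x(h)=\mathbf P(X\in B(x,h)),$$

where $B(x,h)$ is the open $d$-ball. A second semi-metric $\varrho$, possibly equal to $d$, measures the variation of $G_z$. The locating function $\beta$ takes values in $\mathbb R^p$. The case $p=1$ is that of [1], and $p=0$ gives a local constant fit. The maps $d,\varrho,\beta$ are jointly measurable.

The construction rests on the following identity. If $T$ and $Y$ are independent given $X$ and $G_X(Y)>0$, then for every $u$ with $G_X(u)>0$,

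$$\mathbb E\Big[\mathbb 1_{\{T\le u\}}\frac{G_X(u)}{G_X(Y\wedge u)}\,\psi(X,Y)\Big]=\tau^{-1}\mathbf E[G_X(u)\psi(X,Y)]. \tag{2.1}$$

The factor $G_X(u)$ on the right changes the design but not the regression. A low value of $u$ discards data, but the unknown ratio is then needed only for the rare responses below $u$.

**The thresholds.** Fix $h,\theta\in(0,1]$ and an odd integer $m$. Split the sample into $m$ blocks, each made of four subsamples $\mathcal D_0,\dots,\mathcal D_3$ of size $N=\lfloor n/(4m)\rfloor$. Let $q=1/(128L^4)$, where $L\ge1$ is a known bound for the constants in Section 3.1. We require

$$4N^{-1/2}\le q\theta. \tag{2.2}$$

Within a block, let $G_N^*$ be the empirical distribution function of the $T_i$ in $\mathcal D_0$. Let $u_0\le u\le v$ be its quantiles $\inf\{y:G_N^*(y)\ge t\}$ at $t=4N^{-1/2}$, $q\theta$ and $q$.

**The weights.** Call an observation a *reference* if $T_i\le v\le Y_i$. For $j=1,2$, let $\hat H_{j,k}(y|z)$ be the proportion with $T_i\le y$ among the $k$ references of $\mathcal D_j$ whose curves are $\varrho$-nearest to $z$. Ties are broken by index. Put

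$$k_*=\lceil\sqrt N\rceil,\qquad P_z(y)=\hat H_{1,k_*}(y|z)+1/k_*,\qquad k(y)=\lceil\theta/G_N^*(y)\rceil .$$

For $u_0\le y<u$ we have $k(y)\le k_*$, and we set

$$\Lambda(z,y)=\frac{P_z(u)}{P_z(y)}+\frac1{P_z(y)}\Big\{\hat H_{2,k(y)}(u|z)-\frac{P_z(u)}{P_z(y)}\hat H_{2,k(y)}(y|z)\Big\}. \tag{2.3}$$

Set $\Lambda=1$ for $y\ge u$ and $\Lambda=0$ for $y<u_0$. Observation $i$ of $\mathcal D_3$ receives the weight

$$W_i=\mathbb 1_{\{T_i\le u\}}\Lambda(X_i,Y_i).$$

The correction in (2.3) uses very few neighbours. Each weight is therefore noisy and may be negative, but its bias is small.

**The local linear fit.** Let $U(z)=(1,\beta(z,x)^\top/h)^\top$ and $K_h(z)=K(d(z,x)/h)$. Let $\hat{\mathbf a}$ solve

$$\sum_{i\in\mathcal D_3}W_iK_h(X_i)Y_i^{-2}\,U(X_i)\{Y_i-U(X_i)^\top\hat{\mathbf a}\}=0. \tag{2.4}$$

The block estimate is the first coordinate of $\hat{\mathbf a}$, projected onto $[0,L]$. It is set to $0$ if (2.4) is singular, or if $\mathcal D_1$ or $\mathcal D_2$ has fewer than $k_*$ references. The estimator $\hat R_\theta(x)$ is the median of the $m$ block estimates.

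## 3 Main results on pointwise almost complete convergence

### 3.1 Assumptions

Below, $z$ and $z'$ range over a set of full measure that contains $x$.

**(H1)** $\phi_x(h)>0$, $h\to0$ and $\log n/(n\phi_x(h))\to0$.

**(H2)** For some $s>0$ and $b\in\mathbb R^p$, and all $z\in B(x,h)$,

$$|R(z)-R(x)-b^\top\beta(z,x)|\le L\,d(z,x)^s,\qquad g_2(z)\ge1/L.$$

**(H3)** $|U|\le L$ on $B(x,h)$, and $\mathbf E[U(X)U(X)^\top\mid X\in B(x,h)]\succeq I/L$.

**(H4)** $1/L\le K\le L$ on $[0,1)$, and $K=0$ elsewhere.

**(H5)** $T$ and $Y$ are independent given $X$ under $\mathbf P$. For some $\gamma>1$ and all $t\in(0,1]$,

$$\mathbf P(G_z(Y)\le t\mid X=z)\le Lt^\gamma\quad\text{for all }z,$$

$$\mathbf E[(1+Y^{-4})\mathbb 1_{\{G_z(Y)\le t\}}\mid X=z]\le Lt^\gamma\quad\text{for }z\in B(x,h).$$

**(H6)** For some $\alpha\ge0$ and all $y,z,z'$, with the convention $\varrho^0=1$,

$$G_z(y)\le G_{z'}(y)\{1+L\min(1,\varrho(z,z')^\alpha)\}.$$

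**(H7)** For some $\nu>0$, all $z$ and all $r\in(0,1]$, $\ r^\nu/L\le\mathbf P(\varrho(X,z)\le r)\le Lr^\nu$.

Assumption (H6) holds if $T$ has conditional density proportional to $e^{\ell(z,t)}$ with respect to a fixed law, where $\ell$ is bounded and uniformly $\alpha$-Hölder in $z$.

Assumption (H7) concerns $\varrho$ only, and in two cases it is no restriction. Attach to each curve an independent uniform variable $V$ on $[0,1]$, ignored by $d$ and $\beta$, and take $\varrho=|V-V'|$, so that $\nu=1$. If $T$ is independent of $(X,Y)$, then (H6) holds for every $\alpha$. If the ratios $G_z/G_{z'}$ are merely bounded, it holds with $\alpha=0$.

We write $\kappa=\alpha/\nu$. The constants $c,C>0$ in the upper bounds depend only on $L,p,\gamma,\alpha,\nu$.

### 3.2 The result

**Theorem 3.1.** *Assume (H1)–(H7). Let $m$ be the smallest odd integer not less than $16\log n$, and let $n^{-1/3}\le\theta\le1$. Then*

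$$|\hat R_\theta(x)-R(x)|=O(h^s)+O\Big(\theta^\gamma\Big(\frac{\log n}n\Big)^{\kappa}\Big)+O_{a.co}\Big(\sqrt{\frac{\log n}{n\theta\phi_x(h)}}\Big).$$

The level $\theta$ can be selected by the method of Lepski (1990). Let $\Theta=\{2^{-j}:j\ge0\}\cap[n^{-1/3},1]$, and let $n_x$ be the number of observed curves in $B(x,h)$. Let $\hat\theta$ be the largest $\theta\in\Theta$ such that

$$|\hat R_\theta(x)-\hat R_{\theta'}(x)|\le C_0\sqrt{\log n/(n_x\theta')}\quad\text{for all }\theta'\le\theta\text{ in }\Theta.$$

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, and for a large enough constant $C_0$,*

$$|\hat R_{\hat\theta}(x)-R(x)|=O(h^s)+O_{a.co}\Big(\delta_n+\eta_n^{\frac1{2\gamma+1}}\delta_n^{\frac{2\gamma}{2\gamma+1}}\Big),$$

*where $\delta_n=\sqrt{\log n/(n\phi_x(h))}$ and $\eta_n=(\log n/n)^\kappa$.*

**Comparison with (1.2).**

1. With $\theta=1$, the rate (1.2) holds whenever $\eta_n=O(h^s+\delta_n)$, and in particular whenever $\kappa\ge1/2$. This covers the setting of [1]: independent truncation, a support gap, bounded inverse moments and Hölder $g_1,g_2$. There (H2) holds with $b=0$, and the lower bound in (H3) is the one used in [1, (5.2)].
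2. If $G_X(Y)\ge c_0>0$ and $\theta\le c_0$ is fixed, the middle term of Theorem 3.1 is absent (see the proof of Lemma 3.5). Then (1.2) holds even for $\alpha=0$.
3. Suppose $\phi_x(h)\ge\exp(-C'h^{-a})$. Taking $\theta=n^{-1/4}$ and $h=(4C'/\log n)^{1/a}$ gives the usual rate $(\log n)^{-s/a}$, even with $\alpha=0$ and no support gap.

These comparisons concern the rate stated in [1], because its formula (2.3) weights only one index of a double sum and need not be consistent. For example, let $X,Y,T$ be independent and uniform on $[-1,1]$, $\{1,2\}$ and $\{1/2,3/2\}$. Take $x=0$, $\beta(z,x)=z-x$ and the uniform kernel. The sums that are odd in $\beta$ are negligible, and the remaining weighted sum cancels from the ratio. The limit is $\mathbb EY^{-1}/\mathbb EY^{-2}=4/3$, whereas $R=6/5$.

The proof of Theorem 3.1 starts from a decomposition within one block. Put

$$S_N(\psi)=\frac{\tau\sum_{i\in\mathcal D_3}W_i\psi(X_i,Y_i)}{NG^*(u)\phi_x(h)},\qquad S(\psi)=\frac{\mathbf E[G_X(u)\psi(X,Y)]}{G^*(u)\phi_x(h)},$$

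where $\mathbf E$ integrates over $(X,Y)$ only. Let $\mathbf a=(R(x),hb^\top)^\top$, and define

$$\Psi(z,y)=K_h(z)y^{-2}U(z)U(z)^\top,\qquad \psi_0(z,y)=K_h(z)U(z)\{y^{-1}-y^{-2}U(z)^\top\mathbf a\}.$$

Then

$$\hat{\mathbf a}-\mathbf a=S_N(\Psi)^{-1}\big\{S(\psi_0)+(S_N-S)(\psi_0)\big\}. \tag{3.1}$$

Call $\psi$ *admissible* if $|\psi(z,y)|\le\mathbb 1_{B(x,h)}(z)(1+y^{-2})$. Let $\mathcal G$ be the $\sigma$-field generated by $\mathcal D_0$ and by the indices of the references in $\mathcal D_1$ and $\mathcal D_2$. The next four statements assume (H2)–(H7), $\phi_x(h)>0$ and (2.2).

**Lemma 3.3.** *(i) We have $\mathbf P(T\le Y\mid X)\ge c$ and $G^*/(16L^3)\le G_z\le16L^3G^*$.*

*(ii) For $z\in B(x,h)$, $t>0$ and $j\in\{0,1\}$,*

$$\mathbf E\big[(1+Y^{-2})^2\,G^*(Y)^{-j}\,\mathbb 1_{\{G^*(Y)\le t\}}\mid X=z\big]\le Ct^{\gamma-j}.$$

*(iii) For $N\ge C$ there is an event $\Omega_0\in\mathcal G$, of probability at least $7/8$, on which:*

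- *$G_N^*/3\le G^*\le4G_N^*$ on $[u_0,\infty)$;*
- *$G^*\le16N^{-1/2}$ on $(-\infty,u_0)$, and $G^*\le4q\theta$ on $(-\infty,u)$;*
- *$\mathbf P(T\le v\le Y\mid X)\ge c$, and each of $\mathcal D_1,\mathcal D_2$ has at least $cN\ge k_*$ references.*

We write $\mathbb E_0$ for expectation given $\mathcal G$, on $\Omega_0$.

**Lemma 3.4.** *For $u_0\le y<u$, the relative error $e(z,y)=\Lambda(z,y)G_z(y)/G_z(u)-1$ can be written as $e_1+e_2$, with*

$$\mathbb E_0(1+e)^2\le\frac C\theta,\qquad \mathbb E_0|e_1|\le C\,\frac{N^{-\kappa}\theta+N^{-1/2}}{G^*(y)}.$$

*Moreover, for every admissible $\mathcal G$-measurable $\psi$,*

$$\mathbb E_0\Big(\int_{u_0\le y<u}\psi\,e_2\,d\mathbf P\Big)^2\le\frac{C\phi_x(h)}N.$$

**Lemma 3.5.** *For every admissible $\psi$,*

$$\mathbb E_0|S_N(\psi)-S(\psi)|\le C\varepsilon_N,\qquad\text{where}\quad\varepsilon_N=N^{-\kappa}\theta^\gamma+(N\theta\phi_x(h))^{-1/2}.$$

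**Corollary 3.6.** *A block estimate differs from $R(x)$ by more than $C(h^s+\varepsilon_N)$ with probability at most $1/4$. For $\hat R_\theta(x)$ this probability is at most $e^{-m/8}$.*

## 4 Uniform almost complete convergence

### 4.1 Assumptions

Let $S_{\mathcal F}\subset\mathcal F$.

**(U1)** (H2)–(H7) hold at every $x\in S_{\mathcal F}$ with the same constants, and $\phi_x(h)\ge\phi(h)>0$.

**(U2)** $|R(x)-R(x')|\le L\,d(x,x')^{s\wedge1}$ on $S_{\mathcal F}$.

**(U3)** $S_{\mathcal F}$ is covered by $d_n$ balls $B(x_k,r_n)$, with $x_k\in S_{\mathcal F}$ and $r_n^{s\wedge1}=O(h^s)$. Moreover $\log d_n=o(n\phi(h))$, and $\sum_nd_n^{1-A_0}<\infty$ for some $A_0>1$.

### 4.2 The result

Let $m$ be the smallest odd integer not less than $8A_0\log d_n$. Put $\check R_\theta(x)=\hat R_\theta(x_k)$, where $x_k$ is the first centre with $d(x,x_k)<r_n$.

**Theorem 4.1.** *Under (U1)–(U3), if $(\log d_n/n)^{1/3}\le\theta\le1$, then*

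$$\sup_{x\in S_{\mathcal F}}|\check R_\theta(x)-R(x)|=O(h^s)+O\Big(\theta^\gamma\Big(\frac{\log d_n}n\Big)^\kappa\Big)+O_{a.co}\Big(\sqrt{\frac{\log d_n}{n\theta\phi(h)}}\Big).$$

For $\theta=1$ and $\kappa\ge1/2$, this is the rate of [1, Theorem 4.1].

## 5 Optimality of the rate

Fix $(\mathcal F,d)$, $\beta$ and $x$, and take $\varrho=d$. Let $\mathcal P$ be the class of laws that satisfy (H2), (H3) and (H5)–(H7) for all $h\le1$, with given $s,\nu>0$, $\gamma>1$, $\alpha\ge0$ and $L$. Define the minimax error

$$\mathcal R_n=\inf\Big\{t>0:\ \sup_{\mathbf P\in\mathcal P}\mathbb P(|\tilde R_n-R(x)|>t)\le\tfrac14\ \text{ for some estimator }\tilde R_n\Big\}.$$

Let $\mathcal C_\nu=\{0,1\}^{\mathbb N}$, with $d(z,z')=2^{-j/\nu}$ when the longest common prefix of $z$ and $z'$ has length $j$. This is a compact set of curves. Indeed, if $(\mathbf e_w)$ is an orthonormal family of $L^2[0,1]$ indexed by finite words, a multiple of $z\mapsto\sum_{j\ge1}2^{-j/\nu}\mathbf e_{z_1\dots z_j}$ is an isometry.

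**Theorem 5.1.** *Let*

$$\varpi=\min\Big\{\frac s{2s+\nu},\ \frac{s(\gamma+\kappa)}{s+\gamma(2s+\nu)}\Big\}.$$

*(a) On every space $(\mathcal F,d)$, $\mathcal R_n=O(n^{-\varpi})$.*

*(b) Let $\mathcal F=\mathcal C_\nu$ and $\beta=d$, and let $L$ exceed a constant depending only on $\gamma$ and $\nu$. Then $\mathcal R_n=n^{-\varpi+o(1)}$. If $\alpha=0$ or $\alpha\ge s\nu/(2s+\nu)$, then $\mathcal R_n\asymp n^{-\varpi}$.*

The second term in the minimum is a weighted mean of $\kappa$ and $s/(2s+\nu)$. It is the smaller one exactly when $\alpha<s\nu/(2s+\nu)$. For $0<\alpha<s\nu/(2s+\nu)$ we determine the exponent but leave a factor $n^{o(1)}$ open.

In the laws used for (b), $Y\in[1,2]$, $g_2$ is constant and $g_1$ is globally $s$-Hölder. The loss therefore persists under the smoothness and moment assumptions of [1].

## References

[1] Altendji, B. Functional local linear estimation for the relative regression under left-truncation. Manuscript.

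[2] Altendji, B., Demongeot, J., Laksaci, A. and Rachdi, M. (2018). Functional data analysis: estimation of the relative error in functional regression under random left-truncation model. *J. Nonparametr. Stat.* **30**:472–490.

[3] Andrews, D. W. K. and Schafgans, M. (1998). Semiparametric estimation of the intercept of a sample selection model. *Rev. Econ. Stud.* **65**:497–517.

[4] Barrientos-Marin, J., Ferraty, F. and Vieu, P. (2010). Locally modelled regression and functional data. *J. Nonparametr. Stat.* **22**:617–632.

[5] Boucetta, A., Guessoum, Z. and Ould-Saïd, E. (2023). Functional relative error regression under left truncation and right censoring. arXiv:2311.11622.

[6] Chahad, A., Ait-Hennani, L. and Laksaci, A. (2017). Functional local linear estimate for functional relative-error regression. *J. Stat. Theory Pract.* **11**:771–789.

[7] Demongeot, J., Hamie, A., Laksaci, A. and Rachdi, M. (2016). Relative-error prediction in nonparametric functional statistics: theory and practice. *J. Multivariate Anal.* **146**:261–268.

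[8] Iglesias-Pérez, C. and González-Manteiga, W. (1999). Strong representation of a generalized product-limit estimator for truncated and censored data with some applications. *J. Nonparametr. Stat.* **10**:213–244.

[9] Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* **52**:793–816.

[10] Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**:454–466.

[11] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**:221–253.

[12] Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. *J. Amer. Statist. Assoc.* **115**:1851–1860.

[13] Nemirovsky, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

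[14] Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

[15] Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3**:1305–1321.

[16] Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48**:3589–3618.

[17] Wang, Y., Ying, A. and Xu, R. (2024). Doubly robust estimation under covariate-induced dependent left truncation. *Biometrika* **111**; arXiv:2208.06836.

[18] Woodroofe, M. (1985). Estimating a distribution function with truncated data. *Ann. Statist.* **13**:163–177.

## 6 Appendix. Proofs

**Proof of Lemma 3.3.** (i) Let $\bar G(y)=\mathbf P(T\le y)$. By (H6), $\bar G/(2L)\le G_z\le2L\bar G$. Let $v_0=\inf\{y:\bar G(y)\ge1/(4L^2)\}$. For $y<v_0$ we have $G_z(y)\le1/(2L)$, so (H5) gives $\mathbf P(Y\ge v_0\mid X)\ge1/2$. By conditional independence,

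$$\bar G(y)\ge\tau G^*(y)\ge\mathbf P(T\le y\wedge v_0,\ Y\ge v_0)\ge\tfrac12\bar G(y\wedge v_0)\ge\frac{\bar G(y)}{8L^2}.$$

Letting $y\to\infty$ gives $\tau\ge1/(8L^2)$, and the comparison of $G_z$ with $G^*$ follows. Also $\mathbf P(T\le Y\mid X)\ge G_X(v_0)/2\ge c$.

(ii) The case $j=0$ follows from (i) and (H5). For $j=1$, sum over the sets $\{2^{-i-1}t<G^*\le2^{-i}t\}$, $i\ge0$, and use $\gamma>1$.

(iii) Write $G_N^*=\Gamma_N\circ G^*$, where $\Gamma_N$ is a uniform empirical distribution function, and let $t_j=\min(1,2^jN^{-1/2})$. By Chebyshev's inequality, with probability at least $1-8N^{-1/2}$ we have $|\Gamma_N(t_j)-t_j|\le t_j/2$ for all $j\ge0$. By monotonicity, $t/4\le\Gamma_N(t)\le3t$ for $t\ge N^{-1/2}$, and $\Gamma_N(t)\le3N^{-1/2}$ for smaller $t$. With (2.2), this gives the first two properties.

It also gives $G^*(v)\ge q/3$, and $G^*(y)\le4q$ for $y<v$. Hence $G_z(v)\ge c$, and $G_z(y)\le64L^3q=1/(2L)$ for $y<v$. By (H5),

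$$\mathbf P(T\le v\le Y\mid X)\ge G_X(v)/2\ge c.$$

Given $\mathcal D_0$, the numbers of references are binomial with success probability at least $c$. Chebyshev's inequality completes the proof. □

**Proof of Lemma 3.4.** We may assume $\kappa\le1$. Otherwise (H6) also holds with $\alpha=\nu$, and $N^{-1}\theta\le N^{-1/2}$.

*Step 1: the references.* Given $\mathcal G$, the references are i.i.d. Their curves have density at least $c$ with respect to the law of $X$ under $\mathbf P$. Given that its curve is $z$, the truncation variable of a reference has distribution function $H_z=G_z/G_z(v)$ on $(-\infty,v]$. This does not involve the law of $Y$. By Lemma 3.3 and (H6), for $u_0\le y\le v$,

$$H_z(y)\asymp G^*(y)\ge N^{-1/2},\qquad\Big|\frac{H_{z'}(y)}{H_z(y)}-1\Big|\le C\min(1,\varrho(z,z')^\alpha). \tag{6.1}$$

Also $k(y)\asymp\theta/G^*(y)$ for $u_0\le y<u$.

Let $r_k(z)$ be the distance from $z$ to its $k$th nearest reference in the subsample considered. By (H7) and the quantile transformation, $\min(1,r_k(z))^\nu$ is stochastically at most $C$ times the $k$th smallest of at least $cN$ uniform variables. Hence, for each $a\ge0$,

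$$\mathbb E_0\min(1,r_k(z))^{\nu a}\le C_a(k/N)^a. \tag{6.2}$$

*Step 2: the expansion.* Fix $(z,y)$ and put $k=k(y)$. For $t\in\{y,u\}$ let

$$\pi_t=P_z(t)/H_z(t),\qquad\chi_t=\hat H_{2,k}(t|z)/H_z(t).$$

The pairs $(\pi_y,\pi_u)$ and $(\chi_y,\chi_u)$ are independent given $\mathcal G$. From (2.3),

$$e=\frac{(\pi_u-\pi_y)(\pi_y-1)}{\pi_y^2}+\frac{\chi_u-1}{\pi_y}-\frac{\pi_u(\chi_y-1)}{\pi_y^2}. \tag{6.3}$$

Given the reference curves, $k_*P_z(t)=Z+1$, where $Z$ is a sum of independent Bernoulli variables with total mean $\mu\asymp k_*G^*(t)\ge1$. The positive moments of $(Z+1)/\mu$ are bounded. So are the negative ones, because $Z<\mu/2$ has probability at most $e^{-\mu/8}$. Thus $\pi_t$ and $1/\pi_t$ have bounded moments of every fixed order.

The fourth central moment of $Z$ is at most $\mu+3\mu^2$. Together with (6.1) and (6.2), this gives

$$\{\mathbb E_0(\pi_t-1)^4\}^{1/2}\le C\Big\{\Big(\frac{k_*}N\Big)^{2\kappa}+\frac1{k_*G^*(t)}\Big\}\le C\Big\{N^{-\kappa}+\frac{N^{-1/2}}{G^*(y)}\Big\}. \tag{6.4}$$

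By Hölder's inequality, the right side also bounds the mean absolute value of the first term of (6.3).

Let $\bar\chi_t$ be the mean of $\chi_t$ given the reference curves. By (6.1) and (6.2), $\bar\chi_t\le C$ and

$$\mathbb E_0|\bar\chi_t-1|\le C\Big(\frac kN\Big)^\kappa\le\frac{CN^{-\kappa}\theta}{G^*(y)},\qquad\mathbb E_0(\chi_t-\bar\chi_t)^2\le\frac C{kG^*(y)}\le\frac C\theta. \tag{6.5}$$

Define

$$e_2=\frac{\chi_u-\bar\chi_u}{\pi_y}-\frac{\pi_u(\chi_y-\bar\chi_y)}{\pi_y^2},\qquad e_1=e-e_2.$$

The first two claims follow from (6.3)–(6.5), independence, and $G^*(y)\le4\theta$.

*Step 3: averaging the noise.* Condition on $\mathcal D_1$ and on the reference curves of $\mathcal D_2$. Then $e_2(z,y)$ is an average, over the set $\mathcal J$ of the $k$ neighbours of $z$, of centred functions of the independent variables $T_i$. Each has standard deviation at most $CA/\sqrt{G^*(y)}$, where $A=1/\pi_y+\pi_u/\pi_y^2$.

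Use primes for a second point $(z',y')$. The product $AA'$ has bounded mean and is independent of $\mathcal D_2$ given $\mathcal G$. Therefore

$$|\mathbb E_0[e_2(z,y)e_2(z',y')]|\le\frac C{\sqrt{G^*(y)G^*(y')}}\ \mathbb E_0\frac{|\mathcal J\cap\mathcal J'|}{kk'}.$$

If $\mathcal J$ and $\mathcal J'$ meet, then $\varrho(z,z')\le2\max(r_k(z),r_{k'}(z'))$. Hence

$$\frac{|\mathcal J\cap\mathcal J'|}{kk'}\le\frac{\mathbb 1\{\varrho(z,z')\le2r_k(z)\}}k+\frac{\mathbb 1\{\varrho(z,z')\le2r_{k'}(z')\}}{k'}.$$

Multiply by $|\psi(z,y)\psi(z',y')|$ and integrate. By symmetry it suffices to treat the first term. The integral over $y'$ given $z'$ is bounded, by Lemma 3.3(ii). By (H7) and (6.2), the integral of the indicator over $z'$ has mean at most $Ck/N$, which cancels the factor $1/k$. The remaining integral over $(z,y)$ is at most $C\phi_x(h)$, again by Lemma 3.3(ii). □

**Proof of Lemma 3.5.** Extend $e$ by $e=0$ for $y\ge u$ and $e=-1$ for $y<u_0$. Given $\mathcal D_0,\mathcal D_1,\mathcal D_2$, the terms of $S_N(\psi)$ are i.i.d. Integrating out $T$ as in (2.1), the conditional mean of $S_N(\psi)$ is $S(\psi)+S(e\psi)$. Its conditional variance is at most

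$$\frac C{N\phi_x(h)^2}\,\mathbf E\Big[\frac{(1+e(X,Y))^2\,\psi(X,Y)^2}{G^*(Y\wedge u)}\Big].$$

On $\{Y\ge u\}$ use $G^*(u)\ge c\theta$. On $\{Y<u\}$ use $\mathbb E_0(1+e)^2\le C/\theta$ and Lemma 3.3(ii). The variance thus has $\mathbb E_0$-mean at most $C/(N\theta\phi_x(h))$.

It remains to bound $\mathbb E_0|S(e\psi)|$. The factor $G_X(u)/G^*(u)$ is bounded, and Lemmas 3.3 and 3.4 give three contributions:

- the region $y<u_0$ contributes at most $CN^{-\gamma/2}$;
- $e_1$ contributes at most $C(N^{-\kappa}\theta+N^{-1/2})\theta^{\gamma-1}$;
- $e_2$ contributes at most $C(N\phi_x(h))^{-1/2}$.

Their sum is at most $C\varepsilon_N$.

Finally, $G_z(y)\le\theta/(2L)$ for $y<u$. So if $G_X(Y)\ge c_0\ge\theta$, no response lies below $u$ and $S(e\psi)=0$. This justifies the second comparison in Section 3.2. □

**Proof of Corollary 3.6.** By the Cauchy–Schwarz inequality, $R\le g_2^{-1/2}\le L$ on $B(x,h)$. The estimates also lie in $[0,L]$. We may therefore assume that $\varepsilon_N$ is below a small constant, which forces $N$ to be large.

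By (H2)–(H4), the entries of $\Psi$ and $\psi_0$ are admissible up to a constant factor. These assumptions and Lemma 3.3(i) give $S(\Psi)\succeq cI$. Moreover

$$\mathbf E[\psi_0(X,Y)\mid X]=K_h(X)U(X)g_2(X)\{R(X)-U(X)^\top\mathbf a\},$$

and $g_2\le L$ on $B(x,h)$ by (H5). Hence $|S(\psi_0)|\le Ch^s$.

By Lemma 3.5 and Markov's inequality, with probability at least $3/4$ the event $\Omega_0$ holds and both $(S_N-S)(\Psi)$ and $(S_N-S)(\psi_0)$ have norm at most $C\varepsilon_N$. Then $S_N(\Psi)\succeq cI/2$, and (3.1) gives the first claim.

The median can fail only if at least half of the independent blocks fail. By Hoeffding's inequality, this has probability at most $e^{-m/8}$. □

**Proof of Theorems 3.1 and 4.1.** In Theorem 3.1, $N\asymp n/\log n$, condition (2.2) holds for large $n$, and $e^{-m/8}\le n^{-2}$. Apply Corollary 3.6.

In Theorem 4.1, $N\asymp n/\log d_n$, and (2.2) again holds for large $n$. The bound of Corollary 3.6 holds at all centres outside an event of probability $d_n^{1-A_0}$, which is summable. Passing from a centre to $x$ adds at most $Lr_n^{s\wedge1}=O(h^s)$. □

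**Proof of Corollary 3.2.** Put $D(\theta)=h^s+\eta_n\theta^\gamma$ and $\sigma(\theta)=\sqrt{\log n/(n_x\theta)}$. By Lemma 3.3(i), (H1), Chernoff's bound and Corollary 3.6, outside events of summable probability we have $n_x\asymp n\phi_x(h)$ and

$$|\hat R_\theta(x)-R(x)|\le C_1\{D(\theta)+\sigma(\theta)\}\quad\text{for all }\theta\in\Theta.$$

Let $\theta_*$ be the largest $\theta\in\Theta$ with $D(\theta)\le\sigma(\theta)$, or $\min\Theta$ if there is none. If $C_0\ge4C_1$, then $\hat\theta\ge\theta_*$. The error of $\hat R_{\hat\theta}(x)$ is then at most $(C_0+C_1)(D+\sigma)(\theta_*)$.

Since $D$ increases and $\sigma(2\theta)=\sigma(\theta)/\sqrt2$, we have $(D+\sigma)(\theta_*)\le3\min_\Theta(D+\sigma)$. The value $\min\{1,(\delta_n/\eta_n)^{2/(2\gamma+1)}\}$ is at least $n^{-1/3}$. Rounding it up to a point of $\Theta$ gives the stated rate. □

**Proof of Theorem 5.1(a).** By (H7), $\phi_x(h)\ge ch^\nu$. Use a single block with $h=n^{-\varpi/s}$. Take $\theta=1$ if $\kappa\ge s/(2s+\nu)$, and $\theta=n^{-(\varpi-\kappa)/\gamma}$ otherwise. Since $\varpi<1/2$, condition (2.2) holds for large $n$. In both cases $n^{-\kappa}\theta^\gamma\le n^{-\varpi}$ and $n\theta h^\nu=n^{2\varpi}$. Apply Corollary 3.6. □

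**Proof of Theorem 5.1(b).** Let $P_0$ be the uniform product measure on $\mathcal C_\nu$. Points in different cylinders of mass $\mu$ satisfy $d^\nu\ge\mu$.

Any design with $P_0$-density in $[1/8,8]$ satisfies (H3) and (H7) when $L$ is large in terms of $\nu$. For (H3), note that on $B(x,h)$ the variable $d(X,x)/h$ takes two values $r\in[2^{-1/\nu},1)$ and $2^{-1/\nu}r$, each with conditional probability at least $1/256$.

By linear independence of $1,y^{-1},y^{-2}$, every subinterval of $[1,2)$ supports a bounded function $\varphi$ with

$$\int\varphi=\int y^{-2}\varphi=0,\qquad\int y^{-1}\varphi=1. \tag{6.6}$$

*The case $\kappa\ge s/(2s+\nu)$.* Let $T=1$ and $X\sim P_0$. Let $A\ni x$ be a cylinder of mass $\asymp n^{-\nu/(2s+\nu)}$. Compare the conditional densities $1$ and $1+\epsilon\mathbb 1_A(z)\varphi(y)$ on $[1,2)$, with $\epsilon=c_*n^{-s/(2s+\nu)}$. For small $c_*$ both laws lie in $\mathcal P$. Their values of $R(x)$ differ by $2\epsilon$, and the Kullback–Leibler divergence of the samples is at most $Cc_*^2$. The two-point argument gives $\mathcal R_n\ge c\epsilon$.

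From now on $\kappa<s/(2s+\nu)$.

*Step 1: the scales.* Fix an integer $M\ge1$ and put

$$\gamma'=\gamma+\frac\kappa M,\qquad\varpi'=\frac{s(\gamma'+\kappa)}{s+\gamma'(2s+\nu)}>\kappa,$$

$$\epsilon_0=n^{-\varpi'},\qquad\theta=n^{-(\varpi'-\kappa)/\gamma'},\qquad\zeta=\theta^{1/M}.$$

Then

$$\epsilon_0=n^{-\kappa}\zeta^{\gamma M+\kappa},\qquad n\theta\epsilon_0^{2+\nu/s}=1. \tag{6.7}$$

Fix an integer $J\ge2$ with $n\zeta^J\to0$. Let $\epsilon=c_*\epsilon_0$, with $c_*\le1/4$ to be chosen. Below, $n$ is large, and $C$ may depend on $M$ and $J$ but not on $n$ or $c_*$.

Let $A\ni x$ be the cylinder with mass in $[\epsilon_0^{\nu/s},2\epsilon_0^{\nu/s})$. By (6.7), $nP_0(A)\to\infty$. For $0\le l<M$, cut $A$ into cylinders of equal mass

$$\mu_l\in[\zeta^{M-l}/n,\ 2\zeta^{M-l}/n),$$

called the cells of level $l$. These partitions are nested, and level $M-1$ is the coarsest.

*Step 2: the laws.* Cut $[1,2)$ into equal intervals $I_0,\dots,I_M$, closed on the left and numbered from right to left. Let $t_l=\min I_l$. Let $\varphi_l$ be supported on $I_l$ and satisfy (6.6). Let $f_0$ be the probability density that is constant on each $I_l$ and gives it mass proportional to $\zeta^{\gamma l}$.

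Let $\xi$ be uniform on $[1,2^{1/M}]$. By linear independence of the monomials, there is a polynomial $\omega$, with $|\omega|\le1$ on this interval, such that

$$E[\xi^j\omega(\xi)]=0\quad(j=0,2,3,\dots,J),\qquad c_1:=\frac{E[\xi\omega(\xi)]}{E\xi}>0. \tag{6.8}$$

Attach to each cell $Q$ a triple $(\xi_Q,\sigma_Q,\sigma_Q')\in[1,2^{1/M}]\times\{\pm1\}^2$. For $z\in A$, let $(\xi_l(z),\sigma_l(z),\sigma_l'(z))$ be the triple of its cell of level $l$. Outside $A$ use $(1,0,0)$. Put

$$c_2=\frac1{4\max_l\|\varphi_l\|_\infty},\qquad a_l=\frac{\epsilon}{c_1c_2\zeta^{\gamma(l+1)}}.$$

For $i\in\{0,1\}$ define

$$f^i_z=f_0+i\epsilon\mathbb 1_A(z)\varphi_0+c_2\sum_{l<M}\zeta^{\gamma(l+1)}\sigma'_l(z)(\varphi_{l+1}-\varphi_0),$$

$$w_l(z)=\zeta^l\{1+a_l\sigma_l(z)\}\quad(l<M),\qquad w_M=\zeta^M,\qquad\Xi(z)=\prod_{l<M}\xi_l(z).$$

Let $(X,Y,T)$ have density at $(z,y,t_l)$ proportional to $\Xi(z)f^i_z(y)w_l(z)$, with respect to the product of $P_0$, Lebesgue measure and counting measure.

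*Step 3: these laws belong to $\mathcal P$.* The variables $Y$ and $T$ are independent given $X$. Each $f_z^i$ is a density between $f_0/2$ and $3f_0/2$. By (6.6), $g_2=\int y^{-2}f_0\in[1/4,1]$ is constant, and

$$R(z)=R_0+i\epsilon\mathbb 1_A(z)/g_2,$$

where $R_0$ depends neither on $i$ nor on the triples. Since $d^s\ge\epsilon_0$ between $A$ and its complement, $g_1$ and $R$ are $s$-Hölder with constant $1$. So (H2) holds with $b=0$.

Take $c_*\le c_1c_2/10$. By (6.7) and $\gamma\ge\kappa$,

$$a_l\le\tfrac1{10}n^{-\kappa}\zeta^{\gamma(M-1-l)+\kappa}\le\tfrac1{10}\mu_l^\kappa.$$

If $\sigma_l(z)\ne\sigma_l(z')$, then $\mu_l^\kappa\le d(z,z')^\alpha$. Hence $w_l(z)/w_l(z')\le1+d(z,z')^\alpha/4$ for every $l$. It follows that $G_z\le G_{z'}\{1+d(z,z')^\alpha\}$, which is (H6).

Since $\Xi\in[1,2]$ and $\sum_lw_l\in[1/2,2]$, the design density lies in $[1/8,8]$. Finally, $G_z\ge\zeta^l/4$ on $I_l$, and $I_l$ has conditional probability at most $\zeta^{\gamma l}$. So

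$$\mathbf P(G_z(Y)\le t\mid X=z)\le2(4t)^\gamma,$$

and (H5) holds because $Y\ge1$. The value of $L$ needed in this step does not depend on $M$ or $J$.

*Step 4: the priors.* Consider the Poisson process with intensity

$$\lambda^i(z,y,l)=4n\,\Xi(z)f_z^i(y)w_l(z)\,\mathbb 1_{\{t_l\le y\}}.$$

Its total mass is at least $1.8n$, as the term $l=0$ shows. So it has at least $n$ points with probability tending to one, uniformly in the triples. Given their number, the points are i.i.d. from the truncated law. Outside $A$, the intensity depends neither on $i$ nor on the triples.

Under $\Pi_i$, let the triples be independent, each with density $1+i\omega(\xi)\sigma\sigma'$ with respect to the uniform law. The prior for hypothesis $i$ is $\Pi_i$ reweighted by $\exp(\int_A\lambda^i)$ and normalized. It is a product over the coarsest cells.

The reweighting cancels the exponential factor of the Poisson likelihood. Thus, in a coarsest cell, the mixture density of a configuration $o_r=(z_r,y_r,l_r)$, $r=1,\dots,j$, is proportional to

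$$\rho_i(o_1,\dots,o_j)=E_{\Pi_i}\prod_{r\le j}\lambda^i(o_r),\qquad\rho_i(\emptyset)=1.$$

Here configurations of size $j$ carry the product measure divided by $j!$.

*Step 5: an exact cancellation.* Let $j\le J$, and let $y_r\ge t_{l_r}$ for all $r$. Let $n_Q$ be the number of points in the cell $Q$. By (6.8),

$$E\big[\xi^{n_Q}\{1+i\omega(\xi)\sigma\sigma'\}\big]=E[\xi^{n_Q}]\,\{1+ic_1\mathbb 1_{\{n_Q=1\}}\sigma\sigma'\}.$$

Therefore

$$\rho_i=(4n)^j\prod_QE[\xi^{n_Q}]\ \cdot\ \tilde E_i\prod_{r\le j}w_{l_r}(z_r)f^i_{z_r}(y_r).$$

Under $\tilde E_i$, the pairs $(\sigma_Q,\sigma'_Q)$ are independent and have symmetric marginals. Their correlation is $ic_1$ if $n_Q=1$, and $0$ otherwise.

Condition on the signs of the cells with $n_Q\ge2$. Their law does not depend on $i$. Every other cell concerns at most one point, so the $j$ factors become independent. Let $\bar f_r\ge f_0/2$ be $f^0_{z_r}$ with the terms from singly occupied cells removed.

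Call the point $r$ *hidden* if $l_r<M$ and it is alone in its cell of level $l_r$. Call it *exposed* otherwise. For a hidden point with $l_r=l$, the conditional mean of its factor is

$$\zeta^l\big[\bar f_r+i\epsilon\varphi_0+ic_1c_2a_l\zeta^{\gamma(l+1)}(\varphi_{l+1}-\varphi_0)\big](y_r)=\zeta^l[\bar f_r+i\epsilon\varphi_{l+1}](y_r)=\zeta^l\bar f_r(y_r).$$

The last equality holds because $y_r\ge t_l$, while $\varphi_{l+1}$ is supported to the left of $t_l$. Thus the factor of a hidden point is the same under both hypotheses.

For an exposed point, $w_{l_r}(z_r)$ is fixed by the conditioning. The conditional mean is $w_{l_r}(z_r)[\bar f_r+i\epsilon\varphi_0](y_r)$. Its values for $i=1$ and $i=0$ have ratio $1+O(\epsilon)$, since $\bar f_r\ge1/4$ on $I_0$. Hence, for $j\le J$,

$$|\rho_1-\rho_0|\le C\epsilon\,\rho_0\,\mathbb 1\{\text{some point is exposed}\}. \tag{6.9}$$

*Step 6: conclusion.* We have $\lambda^i\le\bar\lambda:=Cn\zeta^lf_0(y)$. The $\bar\lambda$-mass of a coarsest cell is at most $Cn\mu_{M-1}\le C\zeta$. For $j\le J$, the $j$-tuples with an exposed point have $\bar\lambda^{\otimes j}$-mass at most

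$$Cn\mu_{M-1}\Big(\zeta^M+\sum_{l<M}\zeta^l\,n\mu_l\Big)\le Cn\mu_{M-1}\theta.$$

The configurations with $j>J$ have total mass at most $Cn\mu_{M-1}\zeta^J$. By (6.9),

$$\|\sqrt{\rho_1}-\sqrt{\rho_0}\|_2^2\le Cn\mu_{M-1}(\epsilon^2\theta+\zeta^J).$$

Since $\|\sqrt{\rho_0}\|_2\ge1$, normalizing the two densities multiplies this bound by at most $4$. The squared Hellinger distance is subadditive over the $P_0(A)/\mu_{M-1}$ coarsest cells. By (6.7), its value for the two mixtures is at most

$$CnP_0(A)(\epsilon^2\theta+\zeta^J)\le Cc_*^2+o(1).$$

Choose $c_*$ so that their total variation distance is at most $1/4$ for large $n$. Every test then has error probabilities summing to at least $3/4$.

The two values of $R(x)$ differ by at least $\epsilon$. If $\mathcal R_n<\epsilon/3$, applying a corresponding estimator to $n$ randomly chosen points of the process would give a test whose errors sum to at most $1/2+o(1)$. Hence $\mathcal R_n\ge c_*n^{-\varpi'}/3$ for large $n$.

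If $\alpha=0$, then $\varpi'=\varpi$. In general $\varpi'\to\varpi$ as $M\to\infty$. Together with (a), this proves (b). □
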